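# Sharp gap-free sparsity of entropic assignment under log-concave perturbations of arbitrary costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic optimal transport need the transport plan to be close to a sparse matrix. The usual guarantee depends on the gap between the two best vertices of the transport polytope, which can be very small. We remove this dependence for uniform marginals on $n$ points. Let the cost be an arbitrary matrix plus independent noise, with log-concave densities bounded by $\phi$. We prove that the entropic plan with parameter $\eta$ is at expected $l_1$ distance $O(\sqrt{n\phi/\eta})$ from the optimal permutation plan. We also prove that all plans with suboptimality $\epsilon$ lie within an expected radius $O((n\phi\epsilon)^{1/3})$ of it. The constants are absolute, and nothing is assumed about the unperturbed matrix. Independent uniform costs attain both bounds, the first for $n\phi\le\eta\le cn^2\phi$ and the second on a corresponding range. In this sense random assignment is the hardest instance of the class. The main tool is a height estimate for random spanning trees with arbitrary product weights.

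## 1 Introduction

Transport between two empirical distributions of equal size is an assignment problem. Its entropic version (Cuturi, 2013) is

$$
P^\star_\eta=\arg\min_{P\in\mathcal P}\; C\cdot P+\frac1\eta\sum_{ij}p_{ij}\log p_{ij},
\qquad
\mathcal P=\{P\ge0: P\mathbf 1=P^\top\mathbf 1=\tfrac1n\mathbf 1\}.
$$

It can be solved by maximizing the concave potential

$$
f(x,y)=\frac1n\sum_ix_i+\frac1n\sum_jy_j-\frac1\eta\sum_{ij}P(x,y)_{ij},
\qquad P(x,y)_{ij}=e^{\eta(x_i+y_j-c_{ij})-1}.
$$

The off-diagonal blocks of $-\nabla^2f/\eta$ are $P(x,y)$ and its transpose. The Sinkhorn-Newton-Sparse algorithm of Tang et al. (2024) keeps only $O(n)$ entries of these blocks.

Their justification is that a generic cost has a unique unregularized optimum $P^\star$, with $n$ nonzero entries. A theorem of Weed (2018) then puts $P^\star_\eta$ exponentially close to $P^\star$ once $\eta\gg\log n/\Delta$, where $\Delta$ is the vertex optimality gap. Genericity alone gives no bound on $\Delta$. If the costs are independent with densities at most $\phi$, the isolation lemma gives $\Delta\gtrsim1/(n^3\phi)$, so this argument asks for $\eta\gg n^3\phi\log n$. Yet their experiment with $\phi=1$ succeeds at $n=500$ and $\eta=1200$. We therefore ask:

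> How large must $\eta$ be for the entropic plan of a generic cost matrix to be close to its sparse limit?

**Generic costs via smoothing.** We quantify genericity as follows.

**Definition 1.** A random matrix $C$ is *$\phi$-smoothed* if its entries $c_e$ are independent, have densities $\rho_e\le\phi$, and have nondecreasing hazard rates $h_e=\rho_e/S_e$. Here $S_e(x)=\Pr(c_e>x)$, and $h_e=\infty$ where $S_e=0$.

Log-concave densities have nondecreasing hazard rates (Bagnoli & Bergstrom, 2005). The definition therefore covers any fixed matrix plus independent uniform, Gaussian or Laplace noise. The fixed matrix may be highly degenerate, as is the $l_1$ distance on a grid.

> **Theorem** (informal version of Theorems 1 and 3). For uniform marginals and $n\phi\le\eta\le cn^2\phi$,
> $$\sup_{C\ \phi\text{-smoothed}}\mathbb E\|P^\star_\eta-P^\star\|_1\asymp\sqrt{n\phi/\eta}.$$
> The upper bound holds for every $\eta>0$.

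**Contributions.** Our main contribution is this upper bound, which is uniform over the unperturbed matrix and has no gap or logarithmic factor. It follows from a cubic growth law for the unregularized problem, which also controls near-optimal plans and adversarial changes of the costs. We then use random assignment to show that the bounds on entropic and near-optimal plans are sharp for the class.

The proof separates the rows into two kinds. A row with few competitive columns rarely has a near tie. A row with many competitive columns forces branching in the optimal basis, so few such rows lie on long paths of zero reduced cost. Both estimates give the exponent three.

**Notation.** Matrix norms are entrywise, and $C\cdot P=\sum c_{ij}p_{ij}$. Entries are edges of the complete bipartite graph on rows and columns. A permutation is identified with its matrix and with its edge set. The letters $K$ and $c$ denote positive absolute constants that may change between lines. For a random variable, $\|Y\|_4=(\mathbb EY^4)^{1/4}$. Throughout, $n\ge2$.

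## 2 Related literature

**Entropic bias and sparse Newton methods.** Cominetti & San Martín (1994) proved exponential convergence of the entropic path, and Weed (2018) made it explicit in terms of $\Delta$. Brauer et al. (2017) applied Newton's method to $f$. Sparsified versions appear in Tang et al. (2024) and Pan et al. (2026). Our results concern the approximate sparsity that motivates these methods.

**Isolation and smoothed analysis.** The isolation lemma (Mulmuley et al., 1987) and its smoothed form (Beier & Vöcking, 2006) bound the gap to the second-best solution. Friedlander (2026) studies the radius within which a smoothed optimum is exactly preserved. We bound how much of the optimum can change at scales where it is no longer preserved.

**Near-optimal random assignments.** For i.i.d. exponential costs, Aldous (2001) proved that near-optimal assignments nearly coincide with the optimum, without a rate. Aldous & Percus (2003) and Pagnani et al. (2003) predicted cubic growth for mean-field matching from cavity equations and simulations. Aldous et al. (2008) proved quadratic growth for spanning trees. Shkrob (2026) computes the free energy of the i.i.d. assignment model. Our exponent agrees with the cubic prediction. Our upper bound needs no identical distributions, geometry or limiting model.

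**Optimal bases.** We use the alternating bases of Barr et al. (1977). Conditioning on an optimal basis goes back to Karp (1987) and Dyer et al. (1986). Mordant (2026) uses a change of variables to shortest-path potentials in the i.i.d. model, and Lemma 1(a) is of that kind. Caracciolo et al. (2026) study related spanning trees. Our height estimate adapts the trifurcation count of Burton & Keane (1989), and has the form of Kolmogorov's estimate for critical branching processes.

## 3 Variational form and the optimal basis

Replacing $(C,\eta)$ by $(\phi C,\eta/\phi)$ leaves the plans unchanged, so **all proofs take $\phi=1$**.

Almost surely there is a unique optimal permutation $\pi=nP^\star$. Let $\mathrm{OPT}=C\cdot\pi$. For a doubly stochastic matrix $X=nP$, put

$$
\operatorname{exc}(X)=C\cdot X-\mathrm{OPT},\qquad d(X)=\sum_{e\notin\pi}X_e=\frac n2\|P-P^\star\|_1 .
$$

A permutation $\sigma$ *moves* row $i$ if $\sigma(i)\ne\pi(i)$. For an integer $\mu\ge1$ and $t>0$, define

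$$
G_\mu(t)=\max_{\sigma_1,\dots,\sigma_\mu}\Big\{t\cdot\#\{\text{rows moved by some }\sigma_a\}-\sum_{a=1}^\mu\operatorname{exc}(\sigma_a)\Big\}\ \ge0 .
$$

By the Birkhoff–von Neumann theorem, every doubly stochastic $X$ satisfies

$$
t\,d(X)\le\operatorname{exc}(X)+G_1(t).\tag{1}
$$

Larger values of $\mu$ will control the entropy.

A *basis* is a spanning tree of the bipartite graph in which row $n$ has degree one and all other rows have degree two. Root it at row $n$. Each row has exactly one child, and these edges form a perfect matching. The basis determines potentials $z_{ij}=x_i+y_j$, with $x_n=0$, by requiring $z_e=c_e$ on its edges. It is *optimal* if all reduced costs $r_e=c_e-z_e$ are nonnegative.

**Lemma 1.** Almost surely there is exactly one optimal basis $T$, and its matching is $\pi$. Let $z$ and $r$ be its potentials and reduced costs.

(a) Given $z$, the probability of $T$ is proportional to $\prod_{e\in T}h_e(z_e)$. Given $(T,z)$, the variables $r_e$, $e\notin T$, are independent, with densities $\rho_e(z_e+r)/S_e(z_e)$ on $r>0$.

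(b) Call $e$ *heavy* if $S_e(z_e)<1/2$, and *light* otherwise. Then

$$
\mathbb E\,\#\{\text{heavy edges}\}\le4n,\qquad
\mathbb E\sum_{e\text{ heavy}}\sqrt{h_e(z_e)}\le8n,\qquad
\mathbb E\sum_{e\notin T}(t-r_e)_+\le\frac{n^2t^2}2 .
$$

*Proof.* Give the arc $i\to i'$ between rows the length $c_{i\pi(i')}-c_{i'\pi(i')}$. Every cycle has positive length. Let $x_i$ be the distance from $i$ to $n$, and let $y_{\pi(i)}=c_{i\pi(i)}-x_i$. The shortest paths and $\pi$ form an optimal basis. Conversely, an optimal basis has matching $\pi$ by complementary slackness, and $r\ge0$ makes its paths shortest paths. These are unique for Lebesgue-almost every $C$.

For a fixed basis, the map from $(x_1,\dots,x_{n-1},y)$ to the basis costs has determinant $\pm1$. Hence $(T,z)$ has density

$$
\prod_{e\in T}\rho_e(z_e)\prod_{e\notin T}S_e(z_e),
$$

and the remaining costs are conditioned only on $c_e\ge z_e$. Almost surely all $S_e(z_e)$ are positive, so (a) follows.

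For (b), fix all costs except $c_e$. A basis avoiding $e$ has potentials independent of $c_e$. If it is optimal for some value of $c_e$, it is optimal exactly when $c_e\ge z_e$. By uniqueness there is at most one such basis. Thus there is a threshold $\zeta_e\le\infty$, independent of $c_e$, such that $z_e=\min(c_e,\zeta_e)$ and $e\in T$ exactly when $c_e<\zeta_e$. The third bound follows from $\rho_e\le1$. Moreover,

$$
\sum_e\Pr\big(S_e(\zeta_e)<\tfrac12\big)\le2\sum_e\Pr(e\in T)\le4n .
$$

A heavy edge has $S_e(\zeta_e)<1/2$, which gives the first bound. Finally, $\sqrt{h_e(z_e)}\le S_e(c_e)^{-1/2}$. The right side has mean $2$ and is independent of $\zeta_e$, which gives the second bound. ∎

Traverse the cycles of $\sigma\triangle\pi$ from rows to columns along $\sigma$, and from columns to rows along $\pi$. Every tree edge is then traversed towards the root. Deleting $\sigma\setminus T$ leaves disjoint upward paths, each ending at the row of one deleted edge. We call these the *paths of $\sigma$*. Also,

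$$
\operatorname{exc}(\sigma)=\sum_{e\in\sigma\setminus T}r_e.\tag{2}
$$

## 4 Main results

All statements are for the uniform marginals in $\mathcal P$.

**Theorem 1.** If $C$ is $\phi$-smoothed, then for every $\eta>0$,

$$
\mathbb E\|P^\star_\eta-P^\star\|_1\le K\sqrt{n\phi/\eta}.
$$

If $\eta\ge n\phi$, then also $\mathbb E\,[C\cdot(P^\star_\eta-P^\star)]\le K\sqrt{n\phi}\,\eta^{-3/2}$.

Let $\operatorname{rad}(\epsilon)=\max\{\|P-P^\star\|_1:P\in\mathcal P,\ C\cdot(P-P^\star)\le\epsilon\}$.

**Theorem 2.** If $C$ is $\phi$-smoothed, then for every $\epsilon>0$,

$$
\mathbb E\operatorname{rad}(\epsilon)\le K(n\phi\epsilon)^{1/3}.
$$

Moreover, $\mathbb E\sup\|P'-P^\star\|_1\le K\sqrt{n\phi t}$. The supremum is over all optimal plans $P'$ of all matrices $C'$ with $\|C'-C\|_\infty\le t$.

**Theorem 3.** There is an absolute constant $K_0$ with the following property. If the costs are i.i.d. uniform on $[0,1/\phi]$, then

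$$
\begin{aligned}
\mathbb E\|P^\star_\eta-P^\star\|_1&\ge c\sqrt{n\phi/\eta}&&\text{for } K_0/n\le n\phi/\eta\le1,\\
\mathbb E\operatorname{rad}(\epsilon)&\ge c\,(n\phi\epsilon)^{1/3}&&\text{for } K_0/n\le(n\phi\epsilon)^{2/3}\le1 .
\end{aligned}
$$

**Approximate sparsity of the Hessian.** The following consequence applies to every Sinkhorn iterate, and to every Newton iterate after one scaling step.

**Corollary 1.** Let $C$ be $\phi$-smoothed. There is a random variable $\xi$ with $\mathbb E\xi\le K\sqrt{n\phi/\eta}$ such that the following holds for all $(x,y)$ at which $P(x,y)$ has total mass one. The matrix $\nabla^2f(x,y)/\eta$ is within $l_1$ distance

$$
\xi+\sqrt{8\eta\,(\max f-f(x,y))}
$$

of a matrix with at most $4n$ nonzero entries.

*Proof.* Keep the diagonal, and replace $P(x,y)$ by $P^\star$ in the other two blocks. The error is $2\|P(x,y)-P^\star\|_1$. Direct substitution gives $\mathrm{KL}(P^\star_\eta\|P(x,y))=\eta(\max f-f(x,y))$. Apply Pinsker's inequality and Theorem 1, with $\xi=2\|P^\star_\eta-P^\star\|_1$. ∎

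## 5 Sparsity analysis

### Rows with few competitors

Let $m_{ij}$ be the optimal assignment cost after deleting row $i$ and column $j$. Write $\bar h_e=\min(h_e,2)$, and define

$$
q_i=\sum_j\bar h_{ij}(z_{ij}),\qquad \Lambda_i(w)=\sum_j\bar h_{ij}(w-m_{ij}).
$$

Both quantities measure how many columns compete for row $i$. The function $\Lambda_i$ is nondecreasing and is independent of the costs in row $i$. Weak duality gives $m_{ij}\ge\mathrm{OPT}-z_{ij}$, so

$$
\Lambda_i(\mathrm{OPT})\le q_i.\tag{3}
$$

Fix $\varepsilon>0$. An edge is *active* if it lies in $\sigma\triangle\pi$ for some $\sigma$ with $\operatorname{exc}(\sigma)\le\varepsilon$. A row is active if such a $\sigma$ moves it.

**Lemma 2.** The expected number of active rows is at most $n^2\varepsilon$. The expected number of active heavy edges is at most $16n\varepsilon$. For every row $i$ and every $q>0$,

$$
\Pr\big(q_i\le q<\Lambda_i(\mathrm{OPT}+\varepsilon)\big)\le q\varepsilon,\tag{4}
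$$

$$
\Pr\big(i\text{ is active},\ q_i\le q\big)\le(2q+2)\varepsilon.\tag{5}
$$

*Proof.* Let $\theta_e$ be the least cost of a permutation avoiding $e$, minus $m_e$. It is independent of $c_e$, and $e\in\pi$ exactly when $c_e<\theta_e$. An active edge has $|c_e-\theta_e|\le\varepsilon$. Each active row has a matching edge with $c_e\in[\theta_e-\varepsilon,\theta_e]$, which proves the first claim.

If $\varepsilon\le1/4$, an active heavy edge has $S_e(c_e)<1/2$, and hence $S_e(\theta_e)\le3/4$. Since

$$
\sum_e\Pr\big(S_e(\theta_e)\le\tfrac34\big)\le4\sum_e\Pr(e\in\pi)=4n,
$$

the expected number of these edges is at most $8n\varepsilon$. If $\varepsilon>1/4$, use Lemma 1(b).

For (4) and (5), condition on all rows except $i$. The variables $w_j=c_{ij}+m_{ij}$ are independent, and their minimum is $\mathrm{OPT}$. Its density at $w$ is at most $\sum_j\rho_{ij}(w-m_{ij})\le\Lambda_i(w)$. The set $\{w:\Lambda_i(w)\le q<\Lambda_i(w+\varepsilon)\}$ has diameter at most $\varepsilon$. With (3), this proves (4).

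It remains to bound the probability that $i$ is active and $\Lambda_i(\mathrm{OPT}+\varepsilon)\le q$. Put $u_j=\min_{k\ne j}w_k$ and $s_j=S_{ij}(u_j-m_{ij})$. If $i$ is active, then $w_j\in(u_j,u_j+\varepsilon]$ for some $j$, and for this $j$ we have $u_j=\mathrm{OPT}$.

When $s_j\ge1/2$, the density of $w_j$ on this interval, conditioned on $w_j>u_j$, is at most $\bar h_{ij}(u_j+\varepsilon-m_{ij})$. Summing over $j$, these cases contribute at most

$$
\varepsilon\,\mathbb E\big[\Lambda_i(\mathrm{OPT}+\varepsilon)\,;\ \Lambda_i(\mathrm{OPT}+\varepsilon)\le q\big]\le q\varepsilon .
$$

The other cases contribute at most $\varepsilon\sum_j\Pr(s_j<1/2)\le2\varepsilon\sum_j\Pr(w_j<u_j)=2\varepsilon$. Adding (4) gives (5). ∎

### Rows with many competitors

For a set $R$ of non-root rows, the *$R$-height* of a row $i$ is the largest number of rows of $R$ on a downward path starting at $i$. The path includes $i$.

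**Lemma 3.** Consider a random basis whose probability is proportional to a product of nonnegative weights, one for each row, each depending only on that row's neighbours. Suppose each $i\in R$ gives the neighbours $\{j,j'\}$ the weight $g_{ij}g_{ij'}$. Suppose also that, for some $Q\ge1$, there are numbers $\alpha_{ij}$ with

$$
0\le\alpha_{ij}\le\min\Big(\frac{g_{ij}}{\sum_kg_{ik}},\frac1Q\Big),\qquad\sum_j\alpha_{ij}=\frac12\qquad(i\in R).
$$

Let $N_v$ count the rows of $R$ with $R$-height at least $v$. Then $\|N_v\|_4\le Kn/v$ for all integers $1\le v\le\sqrt{\min(Q,n)}$.

The proof is in Appendix A.

### Combining the two estimates

**Proposition 1.** Let $\mu\ge1$ and $1\le\ell\le\sqrt n$ be integers, and let $s,\varepsilon>0$ with $\varepsilon\ell^3\le1$. There are nonnegative random variables $N,W$ with

$$
\|N\|_4\le Kn/\ell,\qquad \mathbb EW\le K\mu\,(n\ell^2\varepsilon+n^2\ell s),
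$$

such that any $\mu$ permutations of total excess at most $\varepsilon$ together move at most $\varepsilon/s+N+W$ rows.

*Proof.* Hazard rates written without an argument are evaluated at $z$.

*Step 1: preparing the tree.* Call a non-root row *unbalanced* if $\sum_jh_{ij}>2q_i$. Mark each tree edge $e$ of an unbalanced row independently, with probability $1-\bar h_e/h_e$. A marked edge has $h_e>2$, so it is heavy. Call a row *frozen* if it has a marked edge or is the root.

An unbalanced row with $q_i>q$ has $\sum_{j:h_{ij}>2}\sqrt{h_{ij}}>\sqrt q$. By Lemma 1(b),

$$
\mathbb E\,\#\{i\text{ frozen}:q_i>q\}\le1+8n/\sqrt q.\tag{6}
$$

Condition on $z$ and on the set of frozen rows. By Lemma 1(a), the law of $T$ is still a product over rows. An unfrozen row has weights $g_{ij}=h_{ij}$ if it is balanced, and $g_{ij}=\bar h_{ij}$ otherwise. For $q\ge1$, let $R_q$ be the set of unfrozen rows with $q_i>q$. Lemma 3 applies to $R_q$, with $Q=q$ and $\alpha_{ij}=\bar h_{ij}/(2q_i)$.

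Put $R=R_{\ell^2}$ and write $\operatorname{ht}$ for $R$-height. Let $N=\#\{i\in R:\operatorname{ht}(i)\ge\ell\}$, so that $\|N\|_4\le Kn/\ell$. For $1\le q\le\ell^2$ we have $R\subseteq R_q$, so $R_q$-heights dominate $R$-heights. Lemma 3 at level $\min(v,\lfloor\sqrt q\rfloor)$ gives

$$
\mathbb E\,\#\{i\in R_q:\operatorname{ht}(i)\ge v\}\le Kn\,(v^{-1}+q^{-1/2}).\tag{7}
$$

*Step 2: counting moved rows.* Set $\gamma_i=\min(\operatorname{ht}(i)+1,\ell)$. Let $W_1$ count the active rows with $q_i\le\ell^2$, let $W_2$ count the active heavy edges, and let

$$
W_3=\sum_{\substack{(i,j)\notin T\\ \text{active and light}}}(\gamma_i-r_{ij}/s)_+ .
$$

Take one of the $\mu$ permutations and one of its paths, ending at row $i$. Every row on the path is of one of four types:

1. It is not frozen and not in $R$. Then $W_1$ counts it.
2. It is in $R$ and has height at least $\ell$. Then $N$ counts it.
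3. It is frozen and is not the last row. Then both its tree edges are active and one is heavy, so $W_2$ counts it.
4. It is in $R$ with height below $\ell$, or it is frozen and last.

The rows of $R$ on the path have distinct positive heights, all at most $\operatorname{ht}(i)$. Hence at most $\gamma_i$ rows have type 4. Charge them to the non-tree edge $(i,j)$ that follows the path. If that edge is heavy, use $\gamma_i\le\ell$. Otherwise use $\gamma_i\le r_{ij}/s+(\gamma_i-r_{ij}/s)_+$.

Each edge is charged at most once per permutation. By (2), the claimed count holds with

$$
W=W_1+(1+\mu\ell)W_2+\mu W_3 .
$$

Lemma 2 gives $\mathbb EW_1\le4n\ell^2\varepsilon$ and $\mathbb EW_2\le16n\varepsilon$.

*Step 3: bounding $W_3$.* Fix $i$. Condition on $T$, $z$, the marks, and all costs outside row $i$. This determines $\gamma_i$, $\mathrm{OPT}$ and every $m_{ij}$. An active non-tree edge has $c_{ij}\le\mathrm{OPT}+\varepsilon-m_{ij}$. If the edge is light, Lemma 1(a) bounds its conditional density on this range by $\bar h_{ij}(\mathrm{OPT}+\varepsilon-m_{ij})$. Therefore

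$$
\mathbb EW_3\le\frac s2\,\mathbb E\sum_i\gamma_i^2\,\Lambda_i(\mathrm{OPT}+\varepsilon)
\le s\sum_{v=1}^{\ell}v\int_0^{2n}A(v,q)\,dq,
$$

where $A(v,q)=\mathbb E\,\#\{i:\gamma_i\ge v,\ \Lambda_i(\mathrm{OPT}+\varepsilon)>q\}$.

Let $1\le q\le\ell^2$. A row counted by $A(v,q)$ has $q_i\le q$, or is frozen with $q_i>q$, or lies in $R_q$ with height at least $v-1$. Apply (4), (6) and (7) to these cases, noting that $q\varepsilon\le q^{-1/2}$. This gives

$$
A(v,q)\le Kn\,(v^{-1}+q^{-1/2}).
$$

The same bound is trivial when $v=1$ or $q<1$. For $q>\ell^2$, monotonicity gives $A(v,q)\le Kn/v$. Since $v\ell\le n$, the integral is at most $K(n^2/v+n\ell)\le Kn^2/v$. Thus $\mathbb EW_3\le Kn^2\ell s$. ∎

**Proposition 2.** For all $\mu\ge1$ and $t>0$, we have $\mathbb EG_\mu(t)\le Knt\sqrt{\mu nt}$.

*Proof.* Put $\lambda=\mu nt$. Let $U$ be the number of rows moved by a maximizing family. Then $G_\mu(t)\le tU$, and the family has total excess at most $tU$. It suffices to show $\mathbb EU\le Kn\sqrt\lambda$, and we may assume $\lambda\le1$. Define

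$$
(x_0,\ell_0)=
\begin{cases}
(\lambda^{1/2},\ \lambda^{-1/2})&\text{if }\lambda\ge1/n,\\
(n^{-1}\lambda^{-1/2},\ n^{1/2})&\text{if }\lambda<1/n.
\end{cases}
$$

In both cases,

$$
x_0\ell_0\ge1,\qquad\lambda x_0\ell_0^3\le1,\qquad
\max\big(\ell_0^{-4}x_0^{-3},\ \ell_0^2\lambda x_0,\ \ell_0\lambda\big)\le\sqrt\lambda.\tag{8}
$$

If $U\le2x_0n$, all moved rows are active at level $\varepsilon=2\lambda x_0$. By Lemma 2,

$$
\mathbb E[U;\,U\le2x_0n]\le2x_0n\min(1,n\lambda)=2n\sqrt\lambda .
$$

Now let $x=ux_0<1$ with $u\in\{2,4,8,\dots\}$. Apply Proposition 1 with

$$
\varepsilon=2ntx,\qquad s=4t,\qquad\ell=\lfloor\ell_0u^{-2/3}\rfloor .
$$

Its hypotheses hold by (8), because $u\le\ell_0\le\sqrt n$ and $\varepsilon\ell^3\le2/u$. If $xn<U\le2xn$, then $N+W>xn/2$. Markov's inequality for $N^4$ and for $W$ gives

$$
\mathbb E[U;\,xn<U\le2xn]\le Kn\big(\ell^{-4}x^{-3}+\ell^2\lambda x+\ell\lambda\big)\le Kn\sqrt\lambda\;u^{-1/3}.
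$$

Summing over $u$ completes the proof. ∎

### Proofs of the upper bounds

*Proof of Theorem 2.* By (1), $\operatorname{rad}(\epsilon)\le2(n\epsilon+G_1(t))/(nt)$. Choose $nt=(n\epsilon)^{2/3}$ and apply Proposition 2.

For the second claim, optimality for $C'$ gives $\operatorname{exc}(nP')\le2t\,d(nP')$. Using (1) at $4t$ yields $\|P'-P^\star\|_1\le G_1(4t)/(nt)$. Apply Proposition 2 again. ∎

*Proof of Theorem 1.* Put $\lambda=n/\eta$. The distance is at most $2$, so assume $\lambda\le1$. Write $\operatorname{Ent}(X)=-\sum_eX_e\log X_e$. The matrix $X=nP^\star_\eta$ maximizes $\operatorname{Ent}-\eta\operatorname{exc}$. Comparison with $\pi$ gives

$$
\eta\operatorname{exc}(X)\le\operatorname{Ent}(X).\tag{9}
$$

Define $U_\mu=\sum_{e\notin\pi}\big(1-(1-X_e)^\mu\big)$. For $a\in[0,1]$,

$$
\sum_{\mu\ge2}\frac{1-(1-a)^\mu}{\mu(\mu-1)}=a-a\log a .
$$

Since $-a\log a\le1-a$, the edges of $\pi$ contribute at most $\sum_{e\notin\pi}X_e$ to the entropy. Hence

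$$
\operatorname{Ent}(X)\le\sum_{\mu\ge2}\frac{U_\mu}{\mu(\mu-1)}.\tag{10}
$$

With $C$ fixed, draw $\mu$ independent permutations from a Birkhoff decomposition of $X$. Then $U_\mu$ is the expected number of distinct edges that they use outside $\pi$. There is at most one such tree edge per moved row. For each non-tree edge, use $t\le r_e+(t-r_e)_+$. By (2) and the definition of $G_\mu$,

$$
U_\mu\le\frac{2\mu\operatorname{exc}(X)}t+V_\mu,\qquad
V_\mu=\frac1t\Big(G_\mu(t)+\sum_{e\notin T}(t-r_e)_+\Big).\tag{11}
$$

Let $\kappa=\sum_{\mu\ge2}\mu^{2/3}/(\mu(\mu-1))<\infty$, and choose $t=4\kappa\mu^{1/3}/\eta$. Proposition 2 and Lemma 1(b) give $\mathbb EV_\mu\le K\mu^{2/3}n\sqrt\lambda$. Substituting (11) into (10) gives

$$
\operatorname{Ent}(X)\le\tfrac12\eta\operatorname{exc}(X)+V,\qquad \mathbb EV\le Kn\sqrt\lambda .
$$

With (9), this yields $\eta\,\mathbb E\operatorname{exc}(X)\le Kn\sqrt\lambda$, which is the cost bound. Returning to (11),

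$$
\mathbb EU_\mu\le K\mu^{2/3}n\sqrt\lambda\qquad(\mu\ge1).\tag{12}
$$

Since $U_1=d(X)$, the distance bound follows. ∎

## 6 Sharpness on random assignment

In this section the costs are i.i.d. uniform on $[0,1]$. Let $\mathcal A$ be the event $\max_ez_e\le1/2$, and let $Z(\varepsilon)$ count the permutations with excess at most $\varepsilon$. Appendix B proves the following bound.

**Lemma 4.** For every $\varepsilon>0$, we have $\mathbb E[Z(\varepsilon);\mathcal A]\le3\exp(641\,n\varepsilon^{2/3})$.

*Proof of Theorem 3.* We first show that

$$
\Pr\big(G_1(t)\ge c\lambda^{3/2}\big)\ge\tfrac12\qquad\text{for } K_0/n\le\lambda:=nt\le1.\tag{13}
$$

This range forces $n\ge K_0$, so $n$ may be assumed large. Call an entry *small* if it is at most $1/10$. Let $\mathcal E$ be the event that:

- $\mathrm{OPT}\le8$;
- every row and every column has at least $n/20$ small entries;
- every submatrix with both sides at least $n/20$ has a small entry.

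Karp (1987) proved $\mathbb E\,\mathrm{OPT}\le2$. The other two conditions hold with probability tending to one, by Chernoff and union bounds. Hence $\Pr(\mathcal E)\ge2/3$.

On $\mathcal E$, for any $i,j$ there are rows $i',i''$ such that $c_{i\pi(i')}$, $c_{i'\pi(i'')}$ and $c_{i''j}$ are all small. Matching costs are nonnegative, so

$$
z_{ij}=z_{i\pi(i')}-z_{i'\pi(i')}+z_{i'\pi(i'')}-z_{i''\pi(i'')}+z_{i''j}\le3/10 .
$$

The same argument shows that $\mathcal A$ holds after any increase of the entries by at most $1/20$.

For a permutation $\sigma$, let $\Omega_\sigma=\mathcal E\cap\{\pi=\sigma,\ G_1(t)\le\varepsilon\}$. Apply the map

$$
a\mapsto a+\tfrac\lambda{16}\min(a,16/n)
$$

to the entries on $\sigma$. This is injective and raises each entry by at most $t$. On $\Omega_\sigma$ at least $n/2$ of these entries are below $16/n$. The Jacobian is therefore at least $(1+\lambda/16)^{n/2}\ge e^{\lambda n/40}$.

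The image lies in the unit cube and in $\mathcal A$. There $\sigma$ has excess at most $\varepsilon$, because $G_1(t)\le\varepsilon$ held before the change. Summing the volumes of the images over $\sigma$ gives

$$
e^{\lambda n/40}\,\Pr\big(\mathcal E,\ G_1(t)\le\varepsilon\big)\le\mathbb E[Z(\varepsilon);\mathcal A].
$$

Choose $641\,\varepsilon^{2/3}=\lambda/80$. By Lemma 4, the probability on the left is at most $3e^{-K_0/80}\le1/6$. This proves (13).

For the radius, take $\lambda=(n\epsilon)^{2/3}$, and let $\sigma$ attain $G_1(t)$. On the event in (13), we have $t\,d(\sigma)\ge\operatorname{exc}(\sigma)+cn\epsilon$. If $\operatorname{exc}(\sigma)\le n\epsilon$, use $\sigma$ itself. Otherwise mix $\sigma$ with $\pi$ so that the excess is exactly $n\epsilon$. In both cases $d\ge cn\epsilon/t=cn(n\epsilon)^{1/3}$.

For the entropic plan $X=nP^\star_\eta$, take $t=1/\eta$. The matrix $(\pi+\sigma)/2$ has entropy $d(\sigma)\log2$ and excess $\operatorname{exc}(\sigma)/2$. Optimality of $X$ therefore gives $\operatorname{Ent}(X)\ge\frac\eta2G_1(1/\eta)$. Now use (10), with $U_\mu\le\mu\,d(X)$ for $\mu\le m$ and (12) for $\mu>m$:

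$$
cn\sqrt\lambda\le\mathbb E\operatorname{Ent}(X)\le(1+\log m)\,\mathbb E\,d(X)+Km^{-1/3}n\sqrt\lambda .
$$

A large absolute constant $m$ gives $\mathbb E\,d(X)\ge cn\sqrt\lambda$. ∎

## 7 Conclusion

For uniform marginals, the ratio $n\phi/\eta$ bounds the distance from a smoothed entropic plan to its sparse limit, whatever the unperturbed costs are. In particular, $\eta\gg n\phi$ suffices for the Hessian approximation with $4n$ entries at nearly optimal iterates.

The results have three limitations. We do not treat general marginals, since the reconnection step in Lemma 3 uses the structure of assignment bases. The Hessian approximation is entrywise, so it does not by itself bound the number of Newton iterations. Finally, sharpness holds over the whole smoothed class, and a particular noise distribution such as the Gaussian may allow a better dependence on $n$.

## Appendix A: Proof of Lemma 3

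View the basis as a tree on the columns, with rows $1,\dots,n-1$ as its edges. Root it at the child of row $n$. The *length* of a path is its number of rows in $R$.

Fix an even integer $k\ge2$ with $k^2\le\min(Q,n)$. We use three definitions:

- A tree is *wide* if it has a path of length at least $2k$. Every vertex of a wide tree starts a path of length at least $k$.
- In a forest, a row of $R$ is *inner* if deleting it splits its component into two wide trees.
- An ordered pair of distinct rows of $R$ is *good* if deleting both from $T$ leaves three wide trees.

Let $M$ be the number of inner rows of $T$. Both rows of a good pair are inner.

**Few pairs fail to be good.** Fix an inner row $i$ and one side of it. If an inner row $i'$ on that side is not good with $i$, then the component between them is not wide. All such rows $i'$ lie on one path from $i$. Otherwise the middle component for one of them would contain the wide far side of another. The middle component for the farthest one contains all the others, so there are at most $2k$ of them.

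Thus $i$ fails to be good with at most $4k$ other inner rows. In particular, deleting an inner row lowers the number of inner rows by at most $4k+1$. For a good pair $(i,i')$, let $M^-$ count the inner rows of the forest $F=T-i-i'$. Applying the last observation twice gives

$$
M\le M^-+10k\le M+10k.\tag{14}
$$

Similarly, a row of $R$ with height at least $4k$ has a wide lower side. Those whose upper side is not wide lie on one path from the root, and number at most $2k$. Hence

$$
N_{4k}\le M+2k.\tag{15}
$$

**Reconnecting two rows.** For distinct $i,i'\in R$ and any column $j$, we claim that

$$
\Pr(i\text{ and }i'\text{ both meet }j\mid F)\ge\alpha_{ij}\alpha_{i'j}.\tag{16}
$$

Assume the right side is positive. In any completion of $F$ to a tree, orient the two rows towards the component of $j$, and replace both forward endpoints by $j$. The result is again a tree. A preimage of this tree is determined by the two discarded endpoints. So its preimages have total weight at most its own weight times

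$$
\frac{\sum_ag_{ia}}{g_{ij}}\cdot\frac{\sum_ag_{i'a}}{g_{i'j}}\le\frac1{\alpha_{ij}\alpha_{i'j}} .
$$

This proves (16). The quantity

$$
\Phi_{ii'j}=\mathbf 1\{(i,i')\text{ good}\}\,\frac{(M^-+10k)^2}{2+\deg_F(j)}
$$

depends only on $F$. Therefore

$$
\mathbb E\sum_{i\ne i',\,j}\alpha_{ij}\alpha_{i'j}\Phi_{ii'j}\le\mathbb E\sum_{i\ne i',\,j}\mathbf 1\{i,i'\text{ meet }j\}\,\Phi_{ii'j}.\tag{17}
$$

**The left side of (17).** Put $\nu_j=\sum_{i\text{ inner}}\alpha_{ij}$. Then $\sum_j\nu_j=M/2$ and $\sum_j(2+\deg_Tj)\le4n$. By Cauchy–Schwarz,

$$
\sum_j\frac{\nu_j^2}{2+\deg_Tj}\ge\frac{M^2}{16n}.
$$

Including the diagonal, at most $5kM$ ordered pairs of inner rows are not good. Each contributes at most $1/(4Q)$ to this sum. By (14), the sum on the left of (17) is at least

$$
M^2\Big(\frac{M^2}{16n}-\frac{2kM}Q\Big).
$$

**The right side of (17).** Let $L_v$ count the rows of $R$ with height exactly $v$. Such rows have disjoint sets of descendants. Each row counted by $L_{v+1}$ has a descendant counted by $L_v$. So $L_v$ is nonincreasing, and $L_k\le2N_{k/2}/k$.

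Let $b_j$ count the child rows of $j$ with height at least $k$. The rows of height at least $k$ form a rooted subtree with $L_k$ lowest edges. Hence $\sum_j(b_j-1)_+\le L_k$.

Suppose a good pair $(i,i')$ meets at $j$. Three edge-disjoint paths of length at least $k$ then start at $j$: one through $i$, one through $i'$, and one inside $F$. At least two go downward, so $b_j\ge2$. Moreover, $i$ is either the parent row of $j$ or one of those $b_j$ children.

For fixed $(i,j)$ there are at most $\deg_Tj=2+\deg_Fj$ choices of $i'$. By (14), the sum on the right of (17) is at most

$$
(M+10k)^2\sum_{j:\,b_j\ge2}(b_j+1)\le3(M+10k)^2L_k\le\frac6k(M+10k)^2N_{k/2}.
$$

**The recursion.** Put $m=\|M\|_4$. The two estimates and Hölder's inequality give

$$
m^4\le\frac{32nk}Q\,m^3+\frac{96n}k\,(m+10k)^2\,\|N_{k/2}\|_4 .
$$

Consequently,

$$
m\le K\Big(k+\frac{nk}Q+\sqrt{n\|N_{k/2}\|_4/k}\Big).
$$

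The first two terms in the bracket are at most $n/k$. Set $a_v=v\|N_v\|_4/n$. With $k=2v$, (15) gives

$$
a_{8v}\le K(1+\sqrt{a_v})\qquad\text{whenever }4v^2\le\min(Q,n).
$$

Since $a_1\le1$, the numbers $a_v$ are bounded by an absolute constant along the powers of $8$ up to $\sqrt{\min(Q,n)}$. Monotonicity of $N_v$ covers the other values of $v$. ∎

## Appendix B: Proof of Lemma 4

Condition on potentials $z$ satisfying $\mathcal A$. Then $h_e(z_e)=0$ if $z_e<0$, and $h_e(z_e)\in[1,2]$ otherwise. The reduced costs have conditional densities at most $2$.

For a tuple $J$ of $k\ge1$ columns, let $\Sigma(T,J)$ be the subtree of the bipartite tree $T$ spanned by $J$ and the root. Let $b(J)$ be its number of rows. Its columns are exactly the matching partners of those rows. Put

$$
M_k(p)=n^{-k}\sum_J\mathbb E\big[b(J)^{2p}\mid z\big].
$$

For any two rows,

$$
z_{i\pi(i')}+z_{i'\pi(i)}=c_{i\pi(i)}+c_{i'\pi(i')}\ge0 .
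$$

So $\Sigma(T,J)$ contains at least $b(J)^2/2$ pairs of a row $i$ and a column $j$ with $z_{ij}\ge0$.

For such a pair, let $j'$ be the first column on the tree path from $i$ to $j$. Replace the edge $(i,j')$ by $(i,j)$. This gives a basis $T'$ with at least half the weight of $T$. The modified subtree has all its leaves among the root, $J$ and $j'$. It therefore equals $\Sigma(T',J')$, where $J'=(J,j')$, and it has the same vertices as before.

Given $(T',J')$, the edge $(i,j)$ determines the original data. Its column either belongs to $J'$ or has degree at least three in $\Sigma(T',J')$. That subtree has at most $k+2$ leaves, so $\sum(\deg-2)_+\le k$ in it. There are thus at most $2k+1$ such columns, and they meet at most $5k+2$ edges. Double counting gives

$$
M_k(p+1)\le20n(k+1)\,M_{k+1}(p).
$$

Hence $M_k(p)\le(20n)^p(k+p)!/k!$, and

$$
n^{-k}\sum_J\mathbb E\big[e^{b(J)^2/(40n)}\mid z\big]\le\sum_{p\ge0}\binom{k+p}p2^{-p}=2^{k+1}.\tag{18}
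$$

A permutation is determined by its non-tree edges, because a forest has at most one perfect matching. If these $k$ edges have columns $J$, then their rows lie in $\Sigma(T,J)$, since each ends an upward path from a column of $J$. For $\beta>0$, Lemma 1(a) and (2) give

$$
\mathbb E[Z(\varepsilon)\mid z]\le e^{\beta\varepsilon}\Big(1+\sum_{k\ge1}\frac{(2/\beta)^k}{k!}\sum_J\mathbb E\big[b(J)^k\mid z\big]\Big).
$$

Use $b^k\le(40n)^{k/2}\sqrt{k!}\;e^{b^2/(40n)}$ and (18), and set $u=4\sqrt{40}\,n^{3/2}/\beta$. By Cauchy–Schwarz, the bracket is at most

$$
2\sum_{k\ge0}\frac{u^k}{\sqrt{k!}}\le2\sqrt2\,e^{u^2}.
$$

Taking $\beta=n\varepsilon^{-1/3}$ gives $\beta\varepsilon+u^2=641\,n\varepsilon^{2/3}$. Averaging over $z$ completes the proof. ∎
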